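# An alternating linearization barrier method for nonlinear multicommodity flows in subcubic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a randomized method for convex-cost flows of $k\le m$ commodities on a directed graph with $m$ arcs. The arc costs must satisfy a third-derivative condition, which holds for Kleinrock, BPR and capacitated linear costs. For a feasible problem whose data and optimal value have magnitude at most $M$, the method reaches accuracy $\varepsilon$ in the cost and in the flow equations after $O(\sqrt k\,m^{2.49}\log^{O(1)}(M/\varepsilon))$ real arithmetic operations. With nondecreasing costs shared by all commodities and no individual flow bounds, demands between all pairs of nodes are therefore routed with exponent $2.99$. To our knowledge, the best earlier exponent for sparse networks was $3$. The method relies on fast matrix multiplication.

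## 1 Introduction

We study the complexity of the nonlinear multicommodity flow problem (NMFP)

$$
f_*:=\min\Big\{\sum_{j=1}^m f_j(y_j):\ y=\sum_{i=1}^k x_i,\ \ 0\le y\le c,\ \ Ex_i=s_i,\ \ 0\le x_i\le\bar x_i,\ i=1{:}k\Big\}. \tag{1.1}
$$

Here $E$ is the incidence matrix of a directed graph with $m$ arcs, $s_i$ are supply vectors and $f_j$ are convex arc costs. In routing and traffic assignment, all demands leaving one node form one commodity. On a sparse network with demands between all pairs, $k$ is thus of order $m$. We seek high accuracy, meaning that the work may depend on the tolerance only through its logarithm. Logarithmic factors are omitted in this section.

For $k\approx m$, both standard approaches cost at least $m^3$ operations under their known bounds. Lagrangian relaxation, used by the bundle method of Kiwiel [13] and the analytic center method of [1], gives a dual problem in $m$ variables. Each oracle call solves $k$ single-commodity problems. Even the cutting plane method of [11] makes order $m$ calls, for a total of $km^2+m^3$. Barrier methods take $\sqrt{km}$ Newton steps, and merely updating the $km$ flows at each step costs $(km)^{3/2}$.

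We prove the bound $\sqrt k\,m^{2.49}$ for $k\le m$ (Theorem 6.1), which gives $m^{2.99}$ for arbitrary origin-destination demands (Corollary 6.2). The method is randomized, satisfies the equations of (1.1) to within the tolerance, and requires the costs to satisfy (2.2) below.

Our starting point is the looping device of [13, Sect. 4.1]. When the oracle is expensive, one may alternate many times between a separable subproblem and a cheap model of the oracle before calling it again. We apply this to a barrier problem, where the oracle is a weighted projection onto the flow equations and costs about $m^2$ operations. Two facts make the loop profitable.

First, the loop can make a step $\tau$ times longer than a Newton step along the central path, even if the model is accurate only in the maximum norm and answers only sparse queries. Second, such a model can answer a query by solving Laplacian systems for a few commodities, without visiting the other flows or multiplying by an $m\times m$ matrix. For $\tau=m^{1/88}$, keeping the model up to date costs no more than the remaining oracle calls.

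As for earlier bounds, [3] solves linear problems on $n$ nodes in $k^{2.5}\sqrt m\,n^{\omega-1/2}$ operations, where $\omega<2.373$ is the matrix multiplication exponent. The treewidth method of [10] gives about $km^{2.69}$. With current estimates of $\omega$, our bound improves on these and on [11] for sparse graphs whenever $m^{0.06}\le k\le m$. For example, at $k=m^{1/3}$ it lowers the exponent from $3$ to $2.66$. On dense graphs [3] can be better. Two commodities are already as hard as general linear programming [9]. The almost linear bounds of [6] depend polynomially on the inverse tolerance.

Several of our tools are known:

- Castro [4] applies a preconditioned iteration to the Schur complement of the coupling constraints.
- Delayed weight updates combined with rectangular matrix multiplication come from [8]; we use a dyadic schedule as in [16].
- Leverage score sampling [20, 7] was used for inverse maintenance in [15].
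- Sketches that locate large entries [5] were used in barrier methods in [2].
- With exact answers, our loop is the Peaceman–Rachford iteration [17]. Recentering through a nonlinear fixed-point equation also appears in the recent dense linear programming method of [22].

Our contributions are the error analysis of the loop and a model for the $km$ flow variables built from $m\times m$ matrices. We make no claim of practical efficiency.

Sect. 2 states the method for a structured problem, and Sect. 3 proves its convergence. The model is constructed in Sect. 4. Operations are counted in Sect. 5, and Sect. 6 returns to NMFP.

## 2 The alternating linearization barrier method

### 2.1 The structured problem

Let $x\in\mathbb R^N$ consist of blocks $x_{[0]},\dots,x_{[k]}$. For a tolerance $\varepsilon\in(0,1)$, consider

$$
F_*:=\min\Big\{F(x):=\sum_{a=1}^N F_a(x_a):\ 0\le x\le\bar x,\ \ Ax=0,\ \ E_ix_{[i]}=s_i,\ i=1{:}k\Big\}. \tag{2.1}
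$$

We make three assumptions.

**(A1)** We have $1\le k\le m$, and each block has $O(m)$ coordinates. Each $E_i$ is the incidence matrix of a digraph with $O(m)$ nodes. The matrix $A\in\{0,\pm1\}^{m\times N}$ has at most one nonzero per column, and each of its rows has a nonzero in block $0$.

**(A2)** Each $F_a:[0,\bar x_a]\to[0,\infty]$ is closed convex, and $C^3$ on $(0,\bar x_a)$. Its value and first two derivatives can be evaluated at unit cost. For a fixed $\beta\ge1$,

$$
|F_a'''(v)|\le \frac{3\beta F_a''(v)}{\min\{v,\bar x_a-v\}}\quad\text{for } 0<v<\bar x_a. \tag{2.2}
$$

**(A3)** The midpoint $x^\circ:=\bar x/2$ is feasible. A number $M\ge\max\{m,1/\varepsilon\}$ bounds all $\bar x_a$, $1/\bar x_a$, $F_a(x_a^\circ)$, $|F_a'(x_a^\circ)|$ and $F_a''(x_a^\circ)$.

Operations on reals have unit cost. They include $\exp$, $\log$, rounding, and drawing uniform or Gaussian variates. We write $|\cdot|$ for the Euclidean norm, and $\tilde O$ hides factors $m^{o(1)}\log^{O(1)}M$. An event holds with high probability (w.h.p.) if it fails with probability at most $M^{-C}$, where the constant $C$ can be chosen freely. By adding dummy variables and rows, we may assume that $m$ is large.

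Set $\nu:=\beta^2N$ and

$$
B(x):=-\beta^2\sum_a\log\big(x_a(\bar x_a-x_a)\big),\qquad \Phi_t:=tF+B=\sum_a\Phi_{t,a}.
$$

Let $x(t)$ minimize $\Phi_t$ subject to the equations of (2.1). Put $h_a(t):=\Phi_{t,a}''(x_a(t))$ and $\|d\|_t^2:=\sum_ah_a(t)d_a^2$.

### 2.2 The oracle

For positive weights $w$, let $W:=\operatorname{diag}(w)$. Let $Q$ be the orthogonal projector onto the vectors $z$ for which every block $i\ge1$ of $W^{-1/2}z$ lies in $\ker E_i$. Define

$$
V:=AW^{-1/2}Q,\qquad H:=VV^T,\qquad \Pi:=V^TH^{-1}V,\qquad P:=Q-\Pi,\qquad U:=2P-I. \tag{2.3}
$$

We write $H(w)$ when the weights need to be displayed. The $m\times m$ matrix $H$ is positive definite because of block $0$. The matrix $P$ projects orthogonally onto the feasible directions of (2.1) scaled by $W^{1/2}$, so $U$ is orthogonal.

The matrix $Q$ is block diagonal. Applying one block amounts to solving a Laplacian system, which takes $\tilde O(m\log(1/\zeta))$ operations for relative accuracy $\zeta$, w.h.p. [21]. We call this a *block solve*.

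A *preconditioner* for $w$ is the explicit inverse of a symmetric matrix within a constant factor of $H(w)$ in the semidefinite order. Given one, Richardson's iteration solves a system with matrix $H$ in $\tilde O(km+m^2)=\tilde O(m^2)$ operations. At the same cost we can apply $P$ or $\Pi$, or minimize a quadratic with Hessian $W$ subject to the equations of (2.1). Each of these is an *oracle call*.

Until Sect. 5.2, we treat block solves, oracle calls, scalar equations and quadratically convergent Newton iterations as exact.

### 2.3 Statement of the method

The parameters are

$$
\tau:=m^{1/88},\qquad \Lambda:=48\tau^2,\qquad \delta:=10^{-4}/\Lambda,\qquad J:=\lceil10^4\Lambda^2\rceil .
$$

Iteration $n$ moves from $x^n=x(t_n)$ to $x(t_{n+1})$, where $t_{n+1}:=(1+\tau/\sqrt\nu)t_n$. It uses a *model*, which consists of:

**(M1)** weights $w=w^n$ with $|\log(w_a/h_a(t_n))|\le\delta/2$ for all $a$;

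**(M2)** a procedure that approximates $Ur$ to within $\delta$ in the maximum norm, for every $r$ with $|r|\le\Lambda/3$, $|r|_1\le\Lambda^2$ and at most $\Lambda^2/\delta^2$ nonzeros.

Write $\Phi:=\Phi_{t_{n+1}}$ and $g:=W^{-1/2}\nabla\Phi(x^n)$, and let

$$
\psi_a(z):=\Phi_a\big(x_a^n+z/\sqrt{w_a}\big)-\Phi_a(x_a^n)-g_az .
$$

For $\xi\in\mathbb R$, let $z_a(\xi)$ minimize $\psi_a(\cdot)+\frac12(\cdot-\xi)^2$, and put

$$
p_a(\xi):=\psi_a'(z_a(\xi))=\xi-z_a(\xi),\qquad R_a(\xi):=z_a(\xi)-p_a(\xi).
$$

The maps $z,p,R$ act on vectors coordinatewise. All three vanish at zero, so they preserve sparsity.

**Algorithm 2.1**

**Step 0** (Initiation). Set $t_0:=10^{-5}/(1+F(x^\circ))$. Find $x^0=x(t_0)$ by Newton's method from $x^\circ$. Build the first model and set $n:=0$.

**Step 1** (Stopping criterion). If $\nu/t_n\le\varepsilon$, return $x^n$.

**Step 2** (Oracle call). Compute $b:=-2Pg$. Set $r^0:=0$.

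**Step 3** (Looping). For $j=0{:}J-1$ do the following.

(a) Use the model to obtain $\xi'$ with $|\xi'-\xi^j|_\infty\le\delta$, where $\xi^j:=b+Ur^j$.

(b) Set $\tilde\xi_a:=\operatorname{sign}(\xi'_a)\max\{|\xi'_a|-2\delta,0\}$ for all $a$.

(c) Let $r^{j+1}$ be the projection of $R(\tilde\xi)$ onto the ball $\{r:|r|\le\Lambda/3\}$.

**Step 4** (Oracle call). Compute $\bar\xi:=b+U\big(J^{-1}\sum_{j<J}r^j\big)$ and $\check x:=x^n+W^{-1/2}z(\bar\xi)$.

**Step 5** (Centering). Find $x^{n+1}=x(t_{n+1})$ by Newton's method from $\check x$.

**Step 6** (Model updating). Build the next model, increase $n$ by 1 and go to Step 1.

To interpret Step 3, suppose $r=z-p$, where $p$ is the gradient of $\sum_a\psi_a$ at $z$. Linearize this sum and minimize $\langle g+p,\cdot\rangle+\frac12|\cdot-z|^2$ over the range of $P$. The solution is $z^+=P(r-g)$, and $b+Ur=2z^+-r$. Thus (a) approximates the flow subproblem, and (c) solves the separable one.

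The dense vectors $\xi^j$ and $\xi'$ are never written down. Part (b) inspects only the coordinates with $|b_a|>2\delta$ and those in the support of the model's answer.

We need the following standard properties of the central path.

**Lemma 2.2**

(1) *We have $|\Phi_{t,a}'''|\le2(\Phi_{t,a}'')^{3/2}$ for all $t>0$ and all $a$.*

(2) *$F(x(t))\le F_*+\nu/t$.*

(3) *If $t'=(1+\theta)t$ with $\theta>0$, $x=x(t)$ and $x'=x(t')$, then*
$$
\langle\nabla\Phi_{t'}(x')-\nabla\Phi_{t'}(x),x'-x\rangle\le\theta^2\nu,\qquad |\log h(t')-\log h(t)|\le3\theta\sqrt\nu .
$$

*Proof.* (1) Let $u:=tF_a''$, and let $v$ be the second derivative of the $a$th term of $B$. Since $\sqrt v\ge\beta/\min\{x_a,\bar x_a-x_a\}$, (2.2) gives
$$
|\Phi_{t,a}'''|\le3u\sqrt v+2v^{3/2}\le2(u+v)^{3/2}.
$$

(2) The vector $t\nabla F+\nabla B$ at $x(t)$ is orthogonal to feasible directions. Hence any feasible $v$ satisfies $F(x(t))-F(v)\le\langle\nabla B(x(t)),v-x(t)\rangle/t\le\nu/t$.

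(3) Differentiating the optimality condition gives $\|\dot x\|_t^2=\langle\nabla B,\dot x\rangle/t\le\sqrt\nu\,\|\dot x\|_t/t$. Thus $\|\dot x\|_t\le\sqrt\nu/t$ and $\frac{d}{dt}B(x(t))\le\nu/t$.

Since $\nabla\Phi_{t'}(x)=(1+\theta)\nabla\Phi_t(x)-\theta\nabla B(x)$, the inner product in (3) equals
$$
\theta\langle\nabla B(x),x'-x\rangle\le\theta\big(B(x')-B(x)\big)\le\theta^2\nu .
$$
Finally, (1) gives $|\dot h_a/h_a|\le1/t+2\sqrt{h_a}\,|\dot x_a|$. So $\log h$ has Euclidean speed at most $3\sqrt\nu/t$. ∎

## 3 Convergence

We first record some scalar estimates. They use the increasing convex function $\rho(\lambda):=\lambda^2/(1+\lambda)$ on $[0,\infty)$.

**Lemma 3.1**

(1) *Let $\psi''>0$ and $|\psi'''|\le2(\psi'')^{3/2}$ on an interval. Move from a point where $\psi''=h$ to another point, and let $\Delta z$ and $\Delta p$ be the increments of the argument and of $\psi'$. Put*
$$
\mu:=\sqrt h\,|\Delta z|,\qquad \mu':=\frac{|\Delta p|}{\sqrt h},\qquad \alpha:=\sqrt h+\frac1{\sqrt h},\qquad \lambda:=\frac{|\Delta z+\Delta p|}{\alpha}.
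$$
*Then $\Delta z\,\Delta p\ge\rho(\max\{\mu,\mu'\})\ge\rho(\lambda)$. If $\lambda\le\frac12$, then $\mu\le2\lambda$.*

(2) *For $\psi_a$ at the point $z_a(\xi)$, we have $\alpha\le3+|\xi|$. Moreover,*
$$
|R_a'(\xi)|\le\min\{1,(\delta+|\xi|)/2\}.
$$

*Proof.* (1) By assumption, $(\psi'')^{-1/2}$ is 1-Lipschitz as a function of $z$, and $(\psi'')^{1/2}$ is 1-Lipschitz as a function of $p=\psi'(z)$. Integration gives $\mu'\ge\mu/(1+\mu)$ and $\mu\ge\mu'/(1+\mu')$. Both assertions follow, because $\Delta z\,\Delta p=\mu\mu'$ and $\lambda$ is a convex combination of $\mu$ and $\mu'$.

(2) By (M1), $|\log\psi_a''(0)|\le\delta/2+\tau/\sqrt\nu\le\delta$ for large $m$. So $\alpha\le3$ at zero. By the two Lipschitz properties, $\alpha$ changes by at most $|z_a(\xi)|+|p_a(\xi)|=|\xi|$.

Next, $R_a'=-\tanh(\frac12\log\psi_a'')$. The derivative of $\frac12\log\psi_a''$ with respect to $\xi$ is at most $\sqrt{\psi_a''}/(1+\psi_a'')\le\frac12$ in absolute value. This gives the bound on $R_a'$. ∎

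The errors in Step 3 may have a large Euclidean norm. They do little harm because $R_a$ is almost flat near zero, and only a few coordinates are far from zero.

**Lemma 3.2** *Every query made at Step 3 satisfies the restrictions of* (M2)*, and Step 4 yields*
$$
\|\check x-x(t_{n+1})\|_{t_{n+1}}\le1/100 .
$$

*Proof.* Let $z^*:=W^{1/2}(x(t_{n+1})-x^n)$ and $p_a^*:=\psi_a'(z_a^*)$. Put $\xi^*:=z^*+p^*$ and $r^*:=z^*-p^*=R(\xi^*)$. The optimality conditions are $Pz^*=z^*$ and $P(g+p^*)=0$. They give
$$
\xi^*=b+Ur^*. \tag{3.1}
$$

We first bound the sizes of these vectors. Lemma 2.2(3) yields $\langle z^*,p^*\rangle\le\tau^2$. Lemma 3.1, applied from the point zero, then gives $\sum_a\rho(|\xi_a^*|/3)\le\tau^2$. Hence $\sum_a\min\{|\xi_a^*|,|\xi_a^*|^2\}\le12\tau^2$, and
$$
|r^*|\le|\xi^*|\le12\tau^2+\sqrt{12}\,\tau\le\Lambda/3 .
$$
By (3.1), $|b|\le2\Lambda/3$. Therefore $|\xi^j|\le\Lambda$ for all $j$.

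Fix $j$ and write $\xi:=\xi^j$. Parts (a) and (b) of Step 3 have three consequences:

- $\tilde\xi_a$ lies between $0$ and $\xi_a$;
- $|\tilde\xi_a-\xi_a|\le3\delta$;
- $\tilde\xi_a\ne0$ only if $|\xi_a|>\delta$.

In the last case, Lemma 3.1(2) gives $|R_a(\tilde\xi_a)|\le\xi_a^2$. Thus $r^{j+1}$ has at most $\Lambda^2/\delta^2$ nonzeros and $|r^{j+1}|_1\le\Lambda^2$, as (M2) requires. The same lemma gives
$$
\epsilon_a:=|R_a(\tilde\xi_a)-R_a(\xi_a)|\le\min\{3\delta,|\xi_a|\}\,\min\Big\{1,\frac{\delta+|\xi_a|}2\Big\}\le3\delta\min\{1,|\xi_a|\}. \tag{3.2}
$$

Now apply Lemma 3.1(1) from the point $z_a^*$ to $z_a(\xi_a)$. Denote its $\alpha$ by $\alpha_a$, so that $\alpha_a\le3+|\xi_a^*|$. Put $\Delta_a:=|\xi_a-\xi_a^*|$ and $\lambda_a^j:=\Delta_a/\alpha_a$. The identity $(\Delta z-\Delta p)^2=(\Delta z+\Delta p)^2-4\Delta z\,\Delta p$ shows that
$$
|R_a(\xi_a)-r_a^*|^2\le\Delta_a^2-4\rho(\lambda_a^j).
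$$
Young's inequality gives $2\Delta_a\epsilon_a\le\rho(\lambda_a^j)+\epsilon_a^2\alpha_a(\alpha_a+\Delta_a)$. Consequently,
$$
|R_a(\tilde\xi_a)-r_a^*|^2\le\Delta_a^2-3\rho(\lambda_a^j)+\epsilon_a^2\big[1+\alpha_a(\alpha_a+\Delta_a)\big].
$$
The bracket is at most $1+(3+2|\xi_a^*|+|\xi_a|)^2\le15(1+\xi_a^2+|\xi_a^*|^2)$. By (3.2), the last terms sum to at most
$$
135\,\delta^2\big(2|\xi|^2+|\xi^*|^2\big)\le300\,\delta^2\Lambda^2 .
$$
The projection in (c) does not increase the distance to $r^*$. Also, $|\xi^j-\xi^*|=|r^j-r^*|$ by (3.1). Summing over $a$, we obtain
$$
|r^{j+1}-r^*|^2\le|r^j-r^*|^2-3\sum_a\rho(\lambda_a^j)+300\,\delta^2\Lambda^2. \tag{3.3}
$$

Finally, $\bar\xi$ is the mean of the vectors $\xi^j$. Put $\bar\lambda_a:=|\bar\xi_a-\xi_a^*|/\alpha_a$. Averaging (3.3) and using convexity of $\rho$ gives
$$
\sum_a\rho(\bar\lambda_a)\le\frac{\Lambda^2}{27J}+100\,\delta^2\Lambda^2<5\cdot10^{-6}.
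$$
Thus $|\bar\lambda|\le1/200$. By the last assertion of Lemma 3.1(1), the distance in the statement is at most $2|\bar\lambda|$. ∎

The point $\check x$ need not satisfy the equations. Accordingly, a Newton step from $x$ means minimizing the second-order expansion of $\Phi_t$ at $x$ subject to the equations of (2.1).

**Theorem 3.3** *Given models satisfying* (M1)–(M2)*, the Newton iterations of Steps 0 and 5 converge quadratically. Algorithm 2.1 returns a feasible $x$ with $F(x)\le F_*+\varepsilon$ after $O(\sqrt{km}\,\tau^{-1}\log M)$ iterations.*

*Proof.* Suppose $d:=\|x-x(t)\|_t\le1/100$, and let $x^+$ be the Newton point. Then $x^+-x(t)$ is the projection of
$$
x-x(t)-\nabla^2\Phi_t(x)^{-1}\big[\nabla\Phi_t(x)-\nabla\Phi_t(x(t))\big]
$$
onto the feasible directions, in the metric $\nabla^2\Phi_t(x)$. By Lemma 2.2(1), Hessians on the segment $[x,x(t)]$ differ by a factor of at most $(1-d)^{-2}$. Hence $\|x^+-x(t)\|_t\le3d^2$.

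At Step 5, the required bound on $d$ is Lemma 3.2. At Step 0, $x^\circ$ minimizes $B$ and $F\ge0$. The usual lower bound for self-concordant functions [19] gives
$$
d-\log(1+d)\le\Phi_{t_0}(x^\circ)-\Phi_{t_0}(x(t_0))\le t_0F(x^\circ)\le10^{-5},
$$
so $d\le1/100$ again. The remaining assertions follow from Lemma 2.2(2) and $\nu=O(km)$. ∎

## 4 Building the model

Writing down the contributions of all blocks to $H$ would cost $km^2$ operations. We maintain a sampled approximation instead.

### 4.1 Known tools and low-rank changes

We use three standard facts.

**(T1) Matrix multiplication.** The exponent for multiplying matrices with dimensions $m,m,m^a$, in any order, is convex in $a$ [18]. It equals $2$ at $a=0.3$ and is below $19/8$ at $a=1$ [14]. Products with dimensions $m,m,r$ therefore cost
$$
\tilde O\big(m^2+m^{15/8}\sqrt r+m^{11/8}r\big). \tag{4.1}
$$
This also bounds the cost of updating an $m\times m$ matrix and its inverse by $r$ rank-one terms. Use Woodbury's formula for $r\le m$, and invert afresh otherwise.

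**(T2) Johnson–Lindenstrauss estimate.** Let $G$ have $\Theta(\sigma^{-2}\log M)$ rows and independent centered Gaussian entries, scaled so that $\mathbb E\,G^TG=I$. For fixed $u,v$, we have $|\langle Gu,Gv\rangle-\langle u,v\rangle|\le\sigma|u||v|$ w.h.p.

**(T3) Leverage score sampling** [7, 20]. Let $\eta\in(0,1)$ and $q_0=\Theta(\eta^{-2}\log M)$. Suppose $\pi_a\ge\min\{1,q_0|\Pi e_a|^2\}$, where $e_a$ are the unit vectors. Let $\Gamma$ be diagonal with independent entries, equal to $1/\pi_a$ with probability $\pi_a$ and to $0$ otherwise. Then w.h.p. $\tilde H:=V\Gamma V^T$ satisfies
$$
(1-\eta)H\preceq\tilde H\preceq(1+\eta)H. \tag{4.2}
$$

**Lemma 4.1** *Let primes denote the matrices* (2.3) *for weights $w'$.*

(1) *If $w'\le\kappa w$, then $H\preceq\kappa H'$.*

(2) *If $w$ and $w'$ differ in $r$ coordinates, then in $\tilde O(rm)$ operations we can write $H'-H$ as a sum of $r$ rank-one terms, and $V'-V$ as a sum of $2r$ terms $uv^T$ with each $v$ supported in one block.*

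(3) *In the case of* (2)*, $\|\Pi'-\Pi\|_F^2\le4r$.*

*Proof.* Put $C:=W^{-1/2}QW^{-1/2}$. Then $C=Z(Z^TWZ)^{-1}Z^T$, where $Z$ is a fixed basis for the solutions of the homogeneous block equations. Since $H=ACA^T$, assertion (1) follows.

For (2), use $V=ACW^{1/2}$ and
$$
C'-C=-C'(W'-W)C=-\sum_a(w_a'-w_a)(C'e_a)(Ce_a)^T .
$$
Each of the vectors $C'e_a$ and $Ce_a$ requires one block solve.

By (2), the $m$-dimensional ranges of $V^T$ and $V'^T$ share a subspace of dimension at least $m-2r$. Hence $\|\Pi'-\Pi\|_F^2=2m-2\operatorname{tr}(\Pi\Pi')\le4r$. ∎

### 4.2 Weight updating

Let $L$ be the least integer with $4^L\ge m/\tau^6$. Call $n$ a *root* if $2^L$ divides $n$. Otherwise, let $2^l$ be the largest power of 2 dividing $n$. We call $l<L$ the *level* of $n$, and $n':=n-2^l$ its *parent*. Following parents leads to a root in at most $L$ steps. We store the data of the current index and its ancestors.

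To *round with mesh $\sigma$* means to round the logarithm of a positive number upwards to the grid $\sigma(\mathbb Z+\vartheta)$. Here $\vartheta$ is uniform on $[0,1]$ and is drawn once. The random shift matters only in Sect. 5.2.

Put $\sigma:=\delta/(2L+2)$, and obtain $\hat h^n$ by rounding $h(t_n)$ with mesh $\sigma/4$. At a root, set $w^n:=\hat h^n$. Otherwise set
$$
w_a^n:=\begin{cases}\hat h_a^n&\text{if }|\log(\hat h_a^n/\hat h_a^{n'})|>\sigma,\\ w_a^{n'}&\text{otherwise.}\end{cases}
$$

**Lemma 4.2** *These weights satisfy* (M1)*. At level $l$, the vectors $w^n$ and $w^{n'}$ differ in $\tilde O(4^l\tau^6)$ coordinates.*

*Proof.* Passing from a parent to its child increases $|\log(w_a/\hat h_a)|$ by at most $\sigma$. So $|\log(w_a^n/h_a(t_n))|\le L\sigma+\sigma/4\le\delta/2$.

A changed coordinate has $|\log(h_a(t_n)/h_a(t_{n'}))|>\sigma/2$. By Lemma 2.2(3), there are at most $(6\tau2^l/\sigma)^2$ such coordinates. ∎

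### 4.3 Sampling

Set $\eta:=\delta/(4\Lambda)$ and $q:=(L+1)^2q_0=\tilde O(\tau^8)$. A superscript $n$ will denote the matrices (2.3) for $w^n$. Let $D^n:=\Pi^n$ at a root, and $D^n:=\Pi^n-\Pi^{n'}$ otherwise.

Take a fresh $G$ from (T2) with accuracy $\frac12$. Compute $GD^n$ by $O(\log M)$ oracle calls. Obtain $d_a^n$ by rounding $2|GD^ne_a|^2+1/N$ with mesh 1, using a second, independent shift. Then w.h.p.
$$
d_a^n\ge|D^ne_a|^2,\qquad\sum_ad_a^n=O\big(1+\|D^n\|_F^2\big). \tag{4.3}
$$

Draw independent uniform numbers $\chi_a\in[0,1]$ once for the whole run. Reading $\pi^{n'}$ as zero at a root, define
$$
\pi_a^n:=\min\big\{1,\max\{\pi_a^{n'},qd_a^n\}\big\},\qquad
\Gamma_{aa}^n:=\frac{\mathbf 1[\chi_a\le\pi_a^n]}{\pi_a^n},\qquad
\tilde H^n:=V^n\Gamma^n(V^n)^T .
$$

**Lemma 4.3** *W.h.p. the following hold for every $n$.*

(1) *$\tilde H^n$ satisfies* (4.2) *with $H=H^n$.*

(2) *At a root, $\tilde H^n$ is a sum of $\tilde O(m\tau^8)$ rank-one terms. At level $l$, $\tilde H^n-\tilde H^{n'}$ is a sum of $\tilde O(4^l\tau^{14})$ such terms. Each term is found in $\tilde O(m)$ operations.*

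*Proof.* The central path is determined by the problem. Hence $w^n$ and $\pi^n$ are independent of the numbers $\chi_a$, and we may condition on them.

(1) The matrix $\Pi^n$ is the sum of $D^j$ over $j=n$ and its ancestors. By (4.3), $|\Pi^ne_a|^2\le(L+1)^2\max_jd_a^j$, with the maximum over the same indices. Thus (T3) applies.

(2) At a root, $\|D^n\|_F^2=m$. By (4.3) and Chernoff's bound, $\Gamma^n$ has $\tilde O(qm)$ nonzeros. Each sampled column of $V^n$ takes one block solve.

At level $l$, an entry of $\Gamma$ can change only if $\chi_a\le qd_a^n$. By (4.3) and Lemmas 4.1(3) and 4.2, this happens for $\tilde O(q4^l\tau^6)$ entries. With $\Delta V:=V^n-V^{n'}$, we have
$$
\tilde H^n-\tilde H^{n'}=\Delta V\,\Gamma^n(V^n)^T+V^{n'}\Gamma^n\Delta V^T+V^{n'}(\Gamma^n-\Gamma^{n'})(V^{n'})^T .
$$
Expand $\Delta V$ into the terms $uv^T$ of Lemma 4.1(2). Since $\Gamma^nv$ is supported in one block, each resulting term needs $O(1)$ block solves. ∎

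We store $\tilde H^n$ and its inverse, obtaining both by (T1). The oracle calls at Step 5, and those computing $GD^{n+1}$, are made before $\tilde H^{n+1}$ exists. The next lemma supplies their preconditioner.

**Lemma 4.4**

(1) *A preconditioner for all weights within a constant factor of $h(t_0)$ can be found w.h.p. in $\tilde O(m^{19/8})$ operations.*

(2) *After Step 4, one for all weights within a constant factor of $h(t_{n+1})$ can be found in $\tilde O(m^2)$ operations.*

*Proof.* (1) We use the regularization argument of [12]. Take the weights $\Phi_{t_0,a}''(x_a^\circ)$ and multiply those of block $0$ by $2^{-j}$. For some $j=O(\log M)$, the diagonal contribution of block $0$ dominates $H$, so its inverse is a preconditioner.

A preconditioner for $j$ also serves for $j-1$, with twice the factor. Use it to estimate all $|\Pi e_a|^2$ by (T2). Apply (T3) with accuracy $\frac12$ and fresh randomness, and invert the sampled matrix. This restores the factor at cost $\tilde O(m^{19/8})$. Continue down to $j=0$.

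(2) Let $w_a':=\Phi_{t_{n+1},a}''(\check x_a)$ if this number differs from $w_a^n$ by a factor above 2, and $w_a':=w_a^n$ otherwise. By Lemmas 3.2 and 2.2(3), $w'$ is within a constant factor of $h(t_{n+1})$ and differs from $w^n$ in $O(\tau^2)$ coordinates.

In the notation of Lemma 3.2, $h_a(t_{n+1})/w_a^n\le\alpha_a^2\le(3+\Lambda/3)^2$. So $w'\le\Lambda^2w^n$. By (4.2) and Lemma 4.1(1), the matrix $\tilde H^n+H(w')-H^n$ lies between $(1-\eta\Lambda^2)H(w')$ and $(1+\eta\Lambda^2)H(w')$, where $\eta\Lambda^2<10^{-4}$. Its inverse is obtained from Lemma 4.1(2) and (T1). ∎

### 4.4 Answering queries

Even one multiplication by $(\tilde H^n)^{-1}$ is too expensive inside the loop. We multiply it beforehand by a sketch. Set $\eta':=\delta/(4\Lambda^2)=\Theta(\tau^{-6})$.

**Lemma 4.5** *There are a random matrix $S$ with $\tilde O(\tau^{12})$ rows and a decoder with the following property. For each fixed $v\in\mathbb R^N$ with $|v|\le2$, w.h.p. the decoder takes $Sv$ and returns, in $\tilde O(m\tau^{24})$ operations, a vector within $\eta'$ of $v$ in the maximum norm.*

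*Proof.* The first part of $S$ is a block version of the sketch of [5]. Assign the blocks independently and uniformly to $\lceil6400/\eta'^2\rceil$ buckets. For each bucket, form a row with standard Gaussian entries on its blocks and zeros elsewhere. Repeat this independently $\Theta(\log M)$ times.

Consider the measurement of the bucket containing block $i$. If $|v_{[i]}|\ge\eta'$, its absolute value exceeds $\eta'/4$ with probability at least $0.8$. If $|v_{[i]}|\le\eta'/40$, its second moment is at most $\eta'^2/800$. Its absolute value then exceeds $\eta'/8$ with probability at most $0.08$.

Select the blocks whose median absolute measurement exceeds $\eta'/6$. This takes $\tilde O(k)$ operations. W.h.p. every block of norm at least $\eta'$ is selected, and only $O(\eta'^{-2})$ blocks are selected.

The second part of $S$ is a matrix $G$ from (T2) with accuracy $\eta'/4$. Return $G^TGv$ on the selected blocks and zero elsewhere. ∎

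We draw $S$ once and maintain $K^n:=V^nS^T$. At a root it is computed directly, in $\tilde O(m^2\tau^{12})$ operations. At level $l$ it is obtained from $K^{n'}$ by Lemma 4.1(2), in $\tilde O(4^l\tau^{18}m)$ operations. At every iteration we also form
$$
Y^n:=(\tilde H^n)^{-1}K^n ,
$$
which costs $\tilde O(m^2)$ by (4.1).

**Lemma 4.6** *W.h.p., at every iteration, every query allowed in* (M2) *is answered with error at most $5\delta/6$ in $\tilde O(m\tau^{32})$ operations.*

*Proof.* Drop the superscript $n$, and let $\tilde\Pi:=V^T\tilde H^{-1}V$. By (4.2), $\|\tilde\Pi-\Pi\|\le2\eta$. For any coordinate $a$,
$$
S\tilde\Pi e_a=Y^T(Ve_a),
$$
and $Ve_a$ takes one block solve. Decoding gives a vector $v^a$ with $|v^a-\tilde\Pi e_a|_\infty\le\eta'$.

The matrices $\tilde\Pi$ are independent of $S$. A union bound over all iterations and all $N$ columns therefore makes this estimate valid for every $a$, however the queries are chosen.

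Answer a query $r$ by $2Qr-r-2\sum_ar_av^a$. Only the $O(\tau^8)$ nonzeros of $r$ are involved, which gives the stated cost. The error in the maximum norm is at most
$$
4\eta|r|+2\eta'|r|_1\le\delta/3+\delta/2 . \qquad∎
$$

## 5 Complexity

### 5.1 Operation count

**Theorem 5.1** *Under* (A1)–(A3)*, Algorithm 2.1 with the model of Sect. 4 can be implemented in $\tilde O(\sqrt k\,m^{5/2-1/88})$ operations. W.h.p. it returns $x$ with $0<x<\bar x$ and $F(x)\le F_*+2\varepsilon$, which satisfies the equations of* (2.1) *to within $\varepsilon$ in the $\ell_1$ norm.*

*Proof.* We count operations here and treat inexact solves in Sect. 5.2. By Theorem 3.3, there are $T=\tilde O(\sqrt{km}/\tau)$ iterations.

Step 3 costs $\tilde O(Jm\tau^{32})=\tilde O(m\tau^{36})$, which is below $m^2$. The oracle calls, the preconditioner of Lemma 4.4(2), the product $Y^n$ and all scans of $N$-vectors cost $\tilde O(m^2)$ per iteration.

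It remains to account for $\tilde H^n$, its inverse and $K^n$. At level $l$, Lemma 4.3 and (4.1) bound their cost by
$$
\tilde O\big(m^2+2^lm^{15/8}\tau^7+4^lm^{11/8}\tau^{14}\big).
$$
The last term covers $K^n$, because $\tau^4\le m^{3/8}$. Since $2^l\le\sqrt m/\tau^3$ and $\tau^{11}=m^{1/8}$, this cost is $\tilde O(2^lm^2)$. Level $l$ occurs at most $T/2^l$ times.

A root costs $\tilde O(m^{19/8}\tau^8)=\tilde O(m^{5/2}/\tau^3)$, which is also $\tilde O(2^Lm^2)$. There are at most $1+T/2^L$ roots. Summing over the levels and including Step 0 gives
$$
\tilde O\big(Tm^2+m^{5/2}/\tau^3\big)=\tilde O\big(\sqrt k\,m^{5/2}/\tau\big).
$$
Only $M^{O(1)}$ random events are involved, so w.h.p. all of them hold. ∎

### 5.2 Solving subproblems approximately

We first bound the numbers that occur. Since $\nabla B(x^\circ)=0$, for $t\le M^{O(1)}$ we have
$$
\langle\nabla\Phi_t(x(t))-\nabla\Phi_t(x^\circ),x(t)-x^\circ\rangle=t\langle\nabla F(x^\circ),x^\circ-x(t)\rangle\le M^{O(1)} .
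$$
Apply Lemma 3.1(1) from $x^\circ$. It bounds each $|\Phi_{t,a}'(x_a(t))|$ by $M^{O(1)}$, and the Lipschitz property in its proof then bounds $h_a(t)$. Also, $h_a(t)\ge\bar x_a^{-2}$. Hence all weights, all matrices used above and all inverses taken above have norms $M^{O(1)}$.

Run the Laplacian, Richardson and Newton iterations, and the bisections for $z_a(\xi)$, to accuracy $\zeta:=M^{-C\log m}$ for a large constant $C$. This costs only logarithmic factors.

Call *ideal* the values of $x^n,w^n,\pi^n,\tilde H^n,Y^n$ and $b$ that exact computations would produce from the same random draws. They do not depend on the trajectories of the loops. We compare computed and ideal values by induction on $n$.

Each formula magnifies errors by at most $M^{O(1)}$. Step 5 removes earlier errors from the iterate, and each stored matrix results from at most $L+1$ successive updates. Thus all errors stay below $\sqrt\zeta$, provided that the roundings of Sects. 4.2 and 4.3 give their ideal results.

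The ideal numbers being rounded are independent of the respective grid shifts. So the probability that any of them is close enough to a grid point to be rounded differently is at most $\sqrt\zeta\,M^{O(1)}$. W.h.p., therefore, $w^n$ and $\pi^n$ equal their ideal values. The independence arguments of Lemmas 4.3 and 4.6 apply to those values.

The remaining errors are absorbed by the margins in Lemmas 4.5 and 4.6, and add only $\sqrt\zeta\,M^{O(1)}$ to (3.3). The returned point is within $\sqrt\zeta$ of $x(t_n)$. This completes the proof of Theorem 5.1.

## 6 Application to multicommodity network flows

### 6.1 The main result

We assume that the graph of (1.1) has no isolated nodes.

**Theorem 6.1** *Let* (1.1) *be feasible, with $k\le m$. Suppose each $f_j$ satisfies* (A2) *on $[0,c_j]$ for a fixed $\beta$. Let $M\ge m$ bound $f_*$, all $c_j^{\pm1}$, $\bar x_{ij}^{\pm1}$ and $|s_i|_\infty$, and the absolute values of $f_j,f_j',f_j''$ at $c_j/2$.*

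*For any $\varepsilon\in(0,1)$, a randomized algorithm using*
$$
O\big(\sqrt k\,m^{2.49}\log^{O(1)}(M/\varepsilon)\big)
$$
*operations returns w.h.p. flows with $0\le x_i\le\bar x_i$ and $0\le y\le c$ such that*
$$
\sum_jf_j(y_j)\le f_*+\varepsilon,\qquad \Big|y-\sum_ix_i\Big|_1+\sum_i|Ex_i-s_i|_1\le\varepsilon .
$$

*Proof.* Add two nonnegative artificial variables, with coefficients $+1$ and $-1$, to each scalar equation of (1.1). For a conservation equation, they are opposite arcs joining its node to a new node. Give them upper bounds between $2$ and $M^{O(1)}$, chosen so that the midpoint of the enlarged box satisfies every equation. Give them the unit cost $2(M+1)/\varepsilon$.

Let block $i$ contain $x_i$ and its artificial arcs. Let block $0$ contain $y$ and the artificial variables of the coupling equations. The resulting problem satisfies (A1)–(A3), with $M$ replaced by $(M/\varepsilon)^{O(1)}$, and has $F_*\le f_*$.

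Apply Theorem 5.1 with tolerance $\varepsilon/2$. The returned point has cost at most $f_*+\varepsilon\le M+1$. All costs are nonnegative, so its artificial variables sum to at most $\varepsilon/2$. Discarding them gives both inequalities. Finally, $5/2-1/88<2.49$. ∎

### 6.2 Specific arc costs

The costs considered in [1, 13] satisfy (2.2).

- Kleinrock's delay $f_j(y)=y/(c_j-y)$ has $f_j'''=3f_j''/(c_j-y)$, so $\beta=1$.
- The BPR cost $f_j(y)=a_jy+b_jy^{\gamma_j}$, with $a_j,b_j\ge0$ and $2\le\gamma_j\le\gamma$, has $f_j'''=(\gamma_j-2)f_j''/y$. So $\beta=\max\{1,(\gamma-2)/3\}$.
- Nonnegative linear costs have $f_j'''=0$.

**Corollary 6.2** *Consider any number of origin-destination demands, without individual flow bounds, on a directed graph with $m$ arcs. Suppose the arc costs are nondecreasing and satisfy* (A2) *for a fixed $\beta$. Suppose also that the problem is feasible, and that $M\ge m$ bounds the total demand and the quantities involving $f_*$, $c_j$ and $f_j$ in Theorem 6.1.*

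*Then flows aggregated by origin, with the guarantees of Theorem 6.1, can be found w.h.p. in $O(m^{2.99}\log^{O(1)}(M/\varepsilon))$ operations.*

*Proof.* Merge the demands of each origin into one supply vector. By flow decomposition, this preserves the optimal value. Every origin has an outgoing arc, so $k\le m$.

Since the costs are nondecreasing, some optimal solution has no cycle in any commodity. We may therefore impose the bounds $\bar x_{ij}:=M$ and apply Theorem 6.1. ∎

For uncapacitated BPR costs, the same argument allows $c_j$ to be any upper bound on the total demand.
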